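# Tight Instance-Wise Lower Bounds for Predictable Step Size Rules in SGD with High Dimensional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much Stochastic Gradient Descent (SGD) can gain, on one given problem, by choosing its step sizes during the run. For a strongly convex quadratic with additive Gaussian noise, a schedule fixed in advance for horizon $T$ reaches expected error $(1+o(1))K^2/T$, where $K$ is an explicit integral of the Hessian and the noise covariance. For every $T$ we prove a lower bound for all rules that choose each step size before the current sample is drawn, including rules that know the minimizer. Its leading term matches $K^2/T$ up to a truncation of the integral and a factor arbitrarily close to $1-8/D$, where $D$ is an effective dimension of the noise. The order $1/D$ is sharp.

The same comparison holds as $T\to\infty$ for smooth strongly convex problems that are regular at the minimizer, if the noise is additive Gaussian or the steps are $o(T^{-1/2})$. As a consequence, on some problems every such rule loses a factor of order $\log\kappa$ against iterate averaging, where $\kappa$ is the condition number. Finally, for Gaussian quadratic problems with steps at most $1/L$ and a start above the noise level, even knowing all future samples is nearly useless until $T$ reaches the effective rank of the noise, up to logarithms and powers of $\kappa$.

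## 1 Introduction

Consider the problem
$$\min_{w\in\mathbb R^d}\ \{F(w)=\mathbb E[f(w;\xi)]\},$$
where $F$ is strongly convex with minimizer $w_*$. From a fixed $w_0\neq w_*$, SGD [1] draws independent samples $\xi_0,\xi_1,\dots$ and computes
$$w_{t+1}=w_t-\eta_t\nabla f(w_t;\xi_t),\qquad \eta_t\ge 0 .$$
We write $x_t=w_t-w_*$ and measure the error after $T$ iterations by
$$Y_T=\mathbb E[x_T^\top Wx_T].$$
Here $W$ is positive definite and commutes with $H=\nabla^2F(w_*)$. The choice $W=I$ gives the mean squared error. For quadratic $F$, the choice $W=H/2$ gives the excess risk.

Nguyen, Nguyen and van Dijk [2] showed that standard diminishing step sizes are within a factor 32 of optimal in the worst case. They also introduced *extended SGD*, whose step size may use an oracle for quantities such as $\nabla F(w_t)$. On one family of objectives with isotropic Hessian, they argued that this oracle does not help. They left aside other objectives, and step sizes that depend on the current stochastic gradient.

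**Problem Statement and Contributions:** A worst case bound cannot tell whether an adaptive rule is useful on the problem one actually has. We therefore fix the problem, and compare the best adaptive rule with the best schedule for that same problem.

1. For quadratic objectives with additive Gaussian noise, we prove a lower bound for every $T$ and every rule that chooses $\eta_t$ before seeing $\xi_t$. The steps may be arbitrarily large. When the effective dimension of the noise is high, a fixed schedule nearly attains the bound after a burn-in (Theorem 1).
2. Under Assumptions 1–4 below we obtain the same comparison as $T\to\infty$, together with the exact constant $K^2$ of the best schedule. This requires additive Gaussian noise or steps of size $o(T^{-1/2})$ (Theorem 2). Some restriction of this kind is necessary.
3. For quadratic objectives with additive Gaussian noise, steps at most $1/L$ and a start above the noise level, we also treat rules that see current and future samples. They gain almost nothing while $T$ is below the effective rank of the noise by suitable logarithmic and condition number factors (Theorem 3). Beyond the effective rank, the gain can be exponential.

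**Outline:** Section 2 gives the assumptions and earlier work. Section 3 defines the classes of rules and explains what our bounds imply. Section 4 states the theorems and Section 5 concludes. The proofs are in the supplementary material.

## 2 Background

### 2.1 Assumptions and Upper Bounds

**Assumption 1.** $F$ is $\mu$-strongly convex and $\mathbb E[\nabla f(w;\xi)]=\nabla F(w)$.

**Assumption 2.** Every $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz.

**Assumption 3.** The noise at the minimizer, $z=\nabla f(w_*;\xi)$, has finite moments of all orders and covariance $\Sigma\succ0$.

**Assumption 4.** For some constant $C$ and all $w$, $\|\nabla F(w)-H(w-w_*)\|\le C\|w-w_*\|^2$.

We put $\kappa=L/\mu$. The noise is *additive Gaussian* if $\nabla f(w;\xi)=\nabla F(w)+z$ with $z\sim\mathcal N(0,\Sigma)$. If $F$ is also quadratic, we speak of a *Gaussian quadratic problem*.

The asymptotic error constant of iterate averaging is
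$$C_*=\operatorname{Tr}(WH^{-1}\Sigma H^{-1}),$$
see [3], and this constant is locally minimax optimal [4]. For the last iterate in least squares, Ge et al. [5] showed that polynomial decay can lose a factor $\kappa$, whereas step decay loses only a logarithm. Pan et al. [6] improved the upper bound by fitting the schedule to the spectrum of $H$.

Li et al. [7] and Bordelon and Mori [8] optimized deterministic schedules in continuous time approximations. The schedule in our upper bound solves a variational problem of the kind used in [8], and we do not claim its shape as new.

### 2.2 Lower Bounds and Adaptive Step Sizes

Oracle lower bounds [9] and local minimax bounds [4] cover adaptive rules. They also cover averaging, so they cannot detect a limitation specific to scalar step sizes. The exact analyses in [10, 11] concern predetermined schedules in the worst case over a function class.

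Oberman and Prazeres [12] proved upper bounds for a Polyak step size that uses exact function values. Closest in spirit to our work, Collins-Woodfin et al. [13] showed that a class of regular adaptive rules follows deterministic curves in a high dimensional limit with $T$ proportional to $d$. Our lower bounds assume no regularity of the rule, and Theorem 1 assumes no relation between $T$ and $d$. We know of no earlier bound for all such rules that approaches the constant of the best schedule for a general Hessian.

The recurrence for $Y_t$ in [2] takes $\eta_t$ outside an expectation. This is valid for a schedule, but not for a step computed from $\nabla F(w_t)$. Proposition 1(a) shows that this oracle can give a strict gain, so a different argument is needed.

## 3 Framework for Upper and Lower Bounds

All rules below may depend on the problem, on $w_0$ and on $T$. In particular they may know $w_*$. We distinguish three classes.

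- $\mathcal A_{sch}$: the step sizes are deterministic.
- $\mathcal A_{ext}$: the step sizes are *predictable*, meaning that $\eta_t$ is a measurable function of $\xi_0,\dots,\xi_{t-1}$ and independent randomness. This class contains extended SGD [2], the rule of [12], and rules that reduce the step size on a plateau.
- $\mathcal A_{all}$: each $\eta_t$ may depend on all of $\xi_0,\dots,\xi_{T-1}$. This class contains line searches and normalized steps.

Following [2], we write $\gamma_T(\mathcal A)$ for the infimum of $Y_T$ over $\mathcal A$ on the given problem. Define
$$k(u)=\operatorname{Tr}(We^{-2uH}\Sigma),\qquad K=\int_0^\infty\sqrt{k(u)}\,du .$$
The number $k(u)$ is the error that remains from one noise vector after linearized gradient flow has run for time $u$. Let
$$B_u=2WHe^{-2uH},\qquad \Sigma_u=B_u^{1/2}\Sigma B_u^{1/2}.$$
In a common eigenbasis of $W$ and $H$ one sees that
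$$2\mu k(u)\le -k'(u)=\operatorname{Tr}\Sigma_u\le 2Lk(u),\qquad \sqrt{k(0)}/L\le K\le \sqrt{k(0)}/\mu. \tag{1}$$
For $U>0$ we define the effective dimension and the truncated integral
$$D_U=\min_{0\le u\le U}\frac{\operatorname{Tr}\Sigma_u}{\|\Sigma_u\|},\qquad K_U=\int_0^U\sqrt{k(u)-k(U)}\,du .$$
Then $K_U\uparrow K$ as $U\to\infty$. The truncation is useful because only the slowest eigenspace survives at very large $u$. We also write $r=\operatorname{Tr}\Sigma/\|\Sigma\|$ for the effective rank of the noise.

Under the hypotheses of Theorem 2 we will prove, for every $U$,
$$\Big(1-\frac8{D_U}\Big)K_U^2\ \le\ \liminf_{T\to\infty}T\gamma_T(\mathcal A_{ext})\ \le\ \lim_{T\to\infty}T\gamma_T(\mathcal A_{sch})=K^2. \tag{2}$$
In that setting, (2) has the following consequences.

1. In high effective dimension a predictable rule may save the work of tuning, but it cannot do much better than a tuned schedule.
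2. Suppose that $W$ and $\Sigma$ are functions of $H$, and that every eigenvalue of $H$ has multiplicity at least $m$. Then $D_U\ge m$ for all $U$. The relative gain from feedback is at most $8/m$, however large $\kappa$ is.
3. $K$ is the Frobenius length of the curve $u\mapsto W^{1/2}e^{-uH}H^{-1}\Sigma^{1/2}$, while $\sqrt{C_*}$ is the distance between its endpoints. Their squared ratio is at most of order $1+\log\kappa$, as is known for gradient flow paths [14]. Corollary 1 shows that predictable step sizes cannot remove this gap in general.

## 4 Lower Bounds for Extended SGD

**Theorem 1.** *Consider a Gaussian quadratic problem.*

*(a) For all integers $0\le n<T$, a schedule with steps at most $1/L$ achieves*
$$Y_T\le \frac{TK^2}{(T-n)^2}+e^{-2n/\kappa}\,Y_0 .$$

*(b) For all $U>0$, $\delta\in(0,1/2)$ and $T\ge0$,*
$$\gamma_T(\mathcal A_{ext})\ \ge\ \Big(1-2\delta-\frac{8}{D_U}\Big)\frac{K_U^2}{T+T_0},$$
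*where*
$$T_0=\max\left\{\frac{\kappa^4}{\delta^4}\sqrt{\frac{k(0)}{k(U)}},\ \int_0^U\frac{k(u)}{x_0^\top B_ux_0}\,du\right\}.$$

The proof starts from the identity $x^\top Wx=\int_0^\infty x^\top B_ux\,du$, which slices the error by the time at which gradient flow would remove it. We build a potential that charges each slice either its size or a price proportional to $\sqrt{k(u)-k(U)}$, whichever is smaller. Feedback could exploit the kink in this minimum. Multiplying the price by an inverse Gamma variable removes the kink at a relative cost of $8/D_U$.

The same potential handles nonlinear objectives and non-Gaussian noise.

**Theorem 2.** *Let Assumptions 1–4 hold. Suppose that either*

*(i) the noise is additive Gaussian and the step sizes are unrestricted, or*

*(ii) both $\mathcal A_{sch}$ and $\mathcal A_{ext}$ are restricted to steps $\eta_t\le\bar\eta_T$, where $T^{-2/3}\le\bar\eta_T=o(T^{-1/2})$.*

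*Then (2) holds for every $U>0$.*

**Corollary 1.** *In the setting of Theorem 2:*

*(a) If $W=I$, then $\liminf_T\gamma_T(\mathcal A_{ext})/\gamma_T(\mathcal A_{sch})\ge1-10\kappa r^{-1/3}$.*

*(b) We have $C_*\le K^2\le(2+\ln\kappa)C_*$.*

*(c) For each $\kappa=2^J$ with $J\in\mathbb N$, there is a Gaussian quadratic problem with $W=I$ on which $\liminf_TT\gamma_T(\mathcal A_{ext})\ge(1+\log_2\kappa)C_*/60$.*

Next we allow the rule to see the samples before it uses them.

**Theorem 3.** *Consider a Gaussian quadratic problem with $W=I$, and restrict all steps to $[0,1/L]$. Assume $\Lambda:=L^2T\|x_0\|^2/\operatorname{Tr}\Sigma\ge1$. Then, for an absolute constant $C$,*
$$\gamma_T(\mathcal A_{all})\ \ge\ \left(1-C\kappa\sqrt{\frac{(\kappa+\ln\Lambda)\,T\ln(2T)}{r}}\right)\gamma_T(\mathcal A_{sch}).$$

The last result shows where these bounds stop.

**Proposition 1.** *Let $F(w)=\|w\|^2/2$ and $W=I$, and let $T\ge 2$ be even. With additive $\mathcal N(0,I)$ noise we have $D_U=r=K^2=d$ and $\gamma_T(\mathcal A_{sch})=(Y_0^{-1}+T/d)^{-1}$. Moreover:*

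*(a) $\gamma_T(\mathcal A_{ext})\le\big(1-\frac1{2d+4}\big)\frac dT$.*

*(b) A rule with steps in $[0,1]$ that also sees one bit of the current gradient achieves $Y_T\le\frac{2d}Te^{-T/(14d)}$.*

*(c) If the additive noise is instead uniform on $\{\pm e_1,\dots,\pm e_d\}$, then $\gamma_T(\mathcal A_{ext})\le(1-\frac1{2d})^{T/2}$.*

By (a), the order $1/D_U$ in (2) is sharp. By (b), Theorem 3 cannot extend to $T\gg r$. By (c), Theorem 2 fails if both the noise and the steps are unrestricted.

## 5 Conclusion

Under Gaussian noise or small steps, and in high effective dimension, a tuned schedule is asymptotically near optimal among all predictable scalar step size rules, on each regular strongly convex problem separately. For Gaussian quadratic problems the lower bound holds at every horizon. We do not claim that the constant 8 or the powers of $\kappa$ are optimal. Our bounds say nothing when $D_U\le8$, and we have treated rules that see the current sample only for Gaussian quadratic problems.

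## References

[1] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.

[2] P. H. Nguyen, L. M. Nguyen and M. van Dijk. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. *NeurIPS*, 2019.

[3] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[4] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.

[5] R. Ge, S. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.

[6] R. Pan, H. Ye and T. Zhang. Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. *ICLR*, 2022.

[7] Q. Li, C. Tai and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML*, 2017.

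[8] B. Bordelon and F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.

[9] A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory*, 2012.

[10] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.

[11] L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.

[12] A. Oberman and M. Prazeres. Stochastic gradient descent with Polyak's learning rate. arXiv:1903.08688.

[13] E. Collins-Woodfin, I. Seroussi, B. García Malaxechebarría, A. Mackenzie, E. Paquette and C. Paquette. The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585.

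[14] C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

[15] F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.

[16] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

# Supplementary Material

We write $g_t=\nabla f(w_t;\xi_t)$ and $z_t=\nabla f(w_*;\xi_t)$, so that $\|g_t-z_t\|\le L\|x_t\|$. We put $\langle y\rangle=(1+\|y\|^2)^{1/2}$. In Appendices A and C, the positive constants $c,C$ may depend on the problem and on the parameters of the potential.

## A The Potential Function

We use the standard verification method of stochastic control: find a function below the terminal cost that no step can decrease quickly.

Fix $U>0$, $b>0$, $q>2$ and $\beta\ge1$ with $2(q+1)\beta^2\le D_U$. Put
$$h(u)=\sqrt{k(u)-k(U)},\qquad N_u(y)=y^\top B_uy,$$
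$$\theta=\frac{(q-1)(q-2)}{q(q+1)}\ge1-\frac4{q+1},\qquad \lambda=\frac{b^2}{4\theta}.$$
Let $G_\alpha$ have the Gamma density $s^{\alpha-1}e^{-s}/\Gamma(\alpha)$, and let $Z=q/G_{q+1}$. Then
$$\mathbb EZ=1,\qquad \mathbb EZ^2=\frac q{q-1}\le\frac1\theta,\qquad \mathbb EZ^3=\frac{q^2}{(q-1)(q-2)}\le\frac1\theta. \tag{3}$$

For $R\ge0$ define $\psi(R)=\mathbb E\min(R,Z)$ and $P_\alpha(R)=\Pr(RG_\alpha<q)$. The function $\psi$ is increasing and concave, and
$$\psi'=P_{q+1},\qquad 1-\psi+R\psi'=P_q,\qquad \psi'+\frac{R\psi''}{q+1}=P_{q+2}. \tag{4}$$
The first identity is $\psi'(R)=\Pr(Z>R)$. In the second, the left side equals $\mathbb E[Z;Z>R]$, and multiplying the density of $G_{q+1}$ by $q/s$ gives that of $G_q$. For the third, put $v=q/R$. Then $R\psi''/(q+1)=-v^{q+1}e^{-v}/\Gamma(q+2)$, which equals $P_{q+2}-P_{q+1}$ by integration by parts.

With $R_u=N_u(y)/(bh(u))$, define
$$V(y)=\int_0^Ubh(u)\psi(R_u)\,du,\qquad \Psi(y)=bK_U-V(y)=\int_0^Ubh(u)\big(1-\psi(R_u)\big)du .$$
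Since $\psi(R)\le\min(R,1)$,
$$V(y)\le y^\top Wy,\qquad \Psi\ge0. \tag{5}$$

We record the regularity of $\Psi$. The function $\Pr(G_{q+1}<v)$ is $v^{q+1}$ times an entire function that is positive at zero. Hence $1-\psi$ is smooth on $[0,\infty)$, with $j$-th derivative $O((1+R)^{-q-j})$. Also $1-\psi\ge c(1+R)^{-q}$ and $\psi'\ge c(1+R)^{-q-1}$.

It follows that the $j$-th derivative in $y$ of the integrand of $\Psi$ is at most $Ch(u)^{1-j/2}\langle y\rangle^{-2q-j}$. This is integrable for $j\le3$, because $h(u)\asymp\sqrt{U-u}$. So $\Psi\in C^3$ and
$$\|\nabla^j\Psi(y)\|\le C\langle y\rangle^{-2q-j},\qquad 0\le j\le3. \tag{6}$$

**Lemma 1.** *Let $S_1,S_2$ be functions of $H$ with spectra in $[1,\beta]$. Put*
$$A=(S_1Hy)^\top\nabla V(y),\qquad Q=\tfrac12\operatorname{Tr}\big(S_2\Sigma S_2\nabla^2V(y)\big).$$
*Then $\eta A-\eta^2Q\le\beta^2\lambda$ for all $y$ and all $\eta\ge0$.*

*Proof.* Let $d\omega=-h'(u)\,du$. Then $\operatorname{Tr}\Sigma_u\,du=2h\,d\omega$, and $h$ maps $\omega$ to Lebesgue measure on $[0,h(0)]$.

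*The noise term.* Since $S_2$ commutes with $B_u$,
$$\operatorname{Tr}(S_2\Sigma S_2B_u)\ge\operatorname{Tr}\Sigma_u,\qquad y^\top B_uS_2\Sigma S_2B_uy\le\beta^2\|\Sigma_u\|N_u(y).$$
Using $\psi''\le0$, the condition $2\beta^2/D_U\le1/(q+1)$ and (4), we get
$$Q\ge\int_0^U\operatorname{Tr}\Sigma_u\Big(\psi'(R_u)+\frac{2\beta^2}{D_U}R_u\psi''(R_u)\Big)du\ge\int 2h\,P_{q+2}(R_u)\,d\omega. \tag{7}$$

*The drift term.* We have $0\le(S_1Hy)^\top\nabla N_u\le-\beta\,\partial_uN_u$, and
$$\partial_u\big[bh\psi(R_u)\big]=\psi'(R_u)\,\partial_uN_u+bh'\,\big(1-P_q(R_u)\big).$$
Integrate this identity over $[0,U]$, using $h(U)=0$ and $\psi\le1$. The result is
$$0\le A\le\beta b\Big(h(0)\psi(R_0)-\int(1-P_q(R_u))\,d\omega\Big)\le\beta b\int P_q(R_u)\,d\omega. \tag{8}$$

*Comparison.* For $s>0$ let $m(s)=\omega\{u:sR_u<q\}$. By Fubini's theorem, the last integral in (8) equals $\mathbb E\,m(G_q)$. The integral of $2h\,dh$ over a subset of $[0,\infty)$ of measure $m$ is at least $m^2$. So (7) gives $Q\ge\mathbb E\,m(G_{q+2})^2$.

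The density of $G_q$ relative to that of $G_{q+2}$ is $q(q+1)/s^2$. By Cauchy–Schwarz,
$$\big(\mathbb E\,m(G_q)\big)^2\le q^2(q+1)^2\,\mathbb E[G_{q+2}^{-4}]\ \mathbb E\,m(G_{q+2})^2\le Q/\theta .$$
Thus $A^2\le4\beta^2\lambda Q$. Maximizing over $\eta$ proves the lemma. ∎

## B Proof of Theorem 1

### B.1 The schedule

Let $\bar\eta\le1/L$ and $\ell=K/(T-n)$. Starting from $u_T=0$, define backwards
$$\eta_t=\min\big\{\bar\eta,\ \ell/\sqrt{k(u_{t+1})}\big\},\qquad u_t=u_{t+1}+\eta_t. \tag{9}$$
We claim that
$$\int_{u_{t+1}}^{u_t}\sqrt{k(u)}\,du\ge\ell(1-\eta_t/\bar\eta).$$
This is trivial if $\eta_t=\bar\eta$. Otherwise (1) bounds the integral below by $\ell e^{-L\eta_t}$, which suffices. Summing over $t$ gives $K\ge\ell(T-u_0/\bar\eta)$, that is, $u_0\ge n\bar\eta$.

Let $\Pi_t=\prod_{t<j<T}(I-\eta_jH)$, so that $0\preceq\Pi_t\preceq e^{-u_{t+1}H}$. For a quadratic objective with additive noise,
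$$x_T=\Pi_{-1}x_0-\sum_{t<T}\eta_t\Pi_tz_t. \tag{10}$$
Each noise term contributes at most $\eta_t^2k(u_{t+1})\le\ell^2$ to $Y_T$. Therefore
$$Y_T\le T\ell^2+e^{-2\mu n\bar\eta}Y_0. \tag{11}$$
Taking $\bar\eta=1/L$ proves (a).

### B.2 The lower bound

We may assume $1-2\delta-8/D_U>0$. Choose
$$\beta=\frac1{1-\delta},\qquad 2(q+1)=\frac{D_U}{\beta^2}>8,\qquad b=\frac{2\theta K_U}{\beta^2(T+T_0)}.$$
We show that for every $x$ and every $\eta\ge0$, the point $x'=(I-\eta H)x-\eta z$ satisfies
$$\mathbb E\Psi(x')\le\Psi(x)+\beta^2\lambda. \tag{12}$$

*Steps $\eta\le\delta/L$.* For $s\in[0,1]$ let $E_s=I-s\eta H$, and let $\mathsf B_s$ be a Brownian motion with covariance $\Sigma$. The process $X_s=E_s(x-\eta E_1^{-1}\mathsf B_s)$ starts at $x$, and $X_1$ has the law of $x'$. It satisfies
$$dX_s=-\eta E_s^{-1}HX_s\,ds-\eta E_sE_1^{-1}d\mathsf B_s .$$
Both $E_s^{-1}$ and $E_sE_1^{-1}$ have spectrum in $[1,\beta]$. Itô's formula, (6) and Lemma 1 give (12).

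*Steps $\eta>\delta/L$.* The eigenvalues $\sigma_i$ of $\Sigma_u$ are at most $\operatorname{Tr}\Sigma_u/8$. The Laplace transform of a Gaussian quadratic form and concavity of the logarithm give, for $s\ge0$,
$$\mathbb Ee^{-sN_u(x')}\le\prod_i(1+2s\eta^2\sigma_i)^{-1/2}\le\big(1+s\eta^2\operatorname{Tr}\Sigma_u/4\big)^{-4}.$$
Multiplying by $s$ and integrating yields $\mathbb EN_u(x')^{-2}\le\frac83(\eta^2\operatorname{Tr}\Sigma_u)^{-2}$.

Since $(Z-R)_+\le4Z^3/(27R^2)$, (3) gives $1-\psi(R)\le4/(27\theta R^2)$. Together with (1) and $h^2\le k$, this implies
$$\mathbb E\Psi(x')\le\frac{b^3}{2\theta\eta^4}\int_0^U\frac{h^3\,du}{(\operatorname{Tr}\Sigma_u)^2}\le\frac{b^3L^4}{8\theta\delta^4\mu^2}\int_0^U\frac{du}{\sqrt{k(u)}}\le\lambda\,\frac{b\kappa^3L}{2\delta^4\sqrt{k(U)}} .$$
We have $b\le2\sqrt{k(0)}/(\mu T_0)$, so the last expression is at most $\lambda$. This proves (12).

*Summation.* From $(Z-R)_+\le Z^2/(4R)$ and (3),
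$$\Psi(x_0)\le\lambda\int_0^U\frac{h(u)^2}{N_u(x_0)}\,du\le\lambda T_0.$$
For a rule in $\mathcal A_{ext}$, the pair $(x_t,\eta_t)$ is independent of $z_t$. So (12) applies conditionally at each step. By (5),
$$Y_T\ge bK_U-\mathbb E\Psi(x_T)\ge bK_U-\beta^2\lambda(T+T_0)=\frac{\theta}{\beta^2}\cdot\frac{K_U^2}{T+T_0}.$$
Finally, $\theta/\beta^2\ge(1-\delta)^2-8/D_U\ge 1-2\delta-8/D_U$. ∎

## C Proofs of Theorem 2 and Corollary 1

### C.1 The lower bound for predictable rules

We may assume $D_U>8$. Take $\beta=1$, any $q>3$ with $2(q+1)<D_U$, and $b=2\theta K_U$. Note that $2q<d$. Let $A(y)$ and $Q(y)$ be as in Lemma 1, with $S_1=S_2=I$. By (4) we have $R\psi''\ge-(q+1)\psi'$. The first inequality in (7) therefore gives
$$Q(y)\ge c\langle y\rangle^{-2q-2}. \tag{13}$$

Consider one step of size $\eta$ from $w=w_*+x$, with stochastic gradient $g$. Put
$$y=\sqrt T\,x,\qquad \nu=\sqrt T\,\eta,\qquad a=T\eta,\qquad y'=y-\nu g .$$
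We prove that, uniformly in $x$ and in the permitted $\eta$,
$$T\big(\mathbb E\Psi(y')-\Psi(y)\big)\le\lambda+o(1). \tag{14}$$
Fix a small $\delta>0$ and let $T$ be large. The constants $c,C$ do not depend on $\delta$ or $T$. In setting (ii) we have $\nu\le\delta$, so only Cases 2 and 4 below occur.

*Case 1: $\eta>T^{-1/4}$.* The noise is Gaussian, so $y'$ has density at most $C\nu^{-d}$. Split the expectation at $\|y'\|=\nu$ and use $2q<d$. This gives
$$\mathbb E\Psi(y')\le C\nu^{-2q}\le CT^{-q/2}=o(1/T).$$

*Case 2: $\eta\le T^{-1/4}$ and $\|x\|>\delta$.* Markov's inequality for the eighth moment gives $\Pr(\eta\|g\|>\|x\|/2)\le C_\delta T^{-2}$. Outside this event, $\Psi(y')\le C_\delta T^{-q}$. Again $\mathbb E\Psi(y')=o(1/T)$.

*Case 3: $\eta\le T^{-1/4}$ and $\nu>\delta\langle y\rangle$.* The noise is Gaussian. The mean $\bar y$ of $y'$ satisfies $\|\bar y-y\|\le L\eta\|y\|$. By the heat equation, (6) and (13),
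$$\mathbb E\Psi(y')=\Psi(\bar y)-\int_0^{\nu^2}\mathbb EQ(\bar y+\sqrt s\,z)\,ds\le\Psi(y)+(CT^{-1/4}-c\delta^2)\langle y\rangle^{-2q}.$$
Here we kept only the range $s\le\delta^2\langle y\rangle^2$. The right side is at most $\Psi(y)$ for large $T$.

*Case 4: $\|x\|\le\delta$ and $\nu\le\delta\langle y\rangle$.* All moments of $g$ are bounded. Let $\mathcal E=\{\nu\|g\|>\langle y\rangle/2\}$. We first check that
$$\mathbb E[\Psi(y');\mathcal E]\le C\nu^3\langle y\rangle^{-2q-3}. \tag{15}$$
If $\nu\le1$, this follows from $\Pr(\mathcal E)\le C(\nu/\langle y\rangle)^{2q+3}$.

If $\nu>1$, the noise is Gaussian. On $\mathcal E$ the density of $y'$ is at most
$$C\nu^{-d}e^{-c\langle y\rangle^2/\nu^2}\le C\nu^3\langle y\rangle^{-d-3}.$$
The integral of $\Psi$ over the ball $\|y'\|\le\langle y\rangle$ is at most $C\langle y\rangle^{d-2q}$. Outside this ball we use $\Psi\le C\langle y\rangle^{-2q}$ and $\Pr(\mathcal E)\le C\nu^3\langle y\rangle^{-3}$. This proves (15).

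Now expand $\Psi(y-\nu g)$ to second order. Off $\mathcal E$, the remainder is at most $C\nu^3\|g\|^3\langle y\rangle^{-2q-3}$ by (6). On $\mathcal E$, the Taylor polynomial itself has absolute value at most this quantity. Moreover
$$\sqrt T\,\mathbb Eg=Hy+O(\delta\|y\|),\qquad \mathbb E[gg^\top]=\Sigma+O(\delta).$$
Combining these facts with (15), we obtain
$$T\big(\mathbb E\Psi(y')-\Psi(y)\big)\le aA-a^2Q+C\delta\big(a\langle y\rangle^{-2q}+a^2\langle y\rangle^{-2q-2}\big).$$
We have $a\langle y\rangle^{-2q}\le1+a^2\langle y\rangle^{-2q-2}$. By (13) and Lemma 1, the right side is thus at most
$$aA-(1-C\delta)a^2Q+C\delta\le\frac{\lambda}{1-C\delta}+C\delta .$$
Since $\delta$ is arbitrary, (14) follows.

Sum (14) over the $T$ steps. As $x_0\neq0$, we have $\Psi(\sqrt Tx_0)\to0$. By (5),
$$\liminf_TT\gamma_T(\mathcal A_{ext})\ge bK_U-\lambda=\theta K_U^2.$$
Letting $2(q+1)\uparrow D_U$ proves the first inequality in (2).

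### C.2 The constant of the best schedule

*Lower bound.* Run a schedule on the sum of $m$ independent copies of the problem, in dimension $md$. All hypotheses are preserved, while $Y_T$, $K_U^2$ and $D_U$ are multiplied by $m$. Appendix C.1 gives
$$\liminf_TT\gamma_T(\mathcal A_{sch})\ge\Big(1-\frac{8}{mD_U}\Big)K_U^2.$$
Let $m\to\infty$ and then $U\to\infty$.

*Upper bound.* Use (9) with $\bar\eta=T^{-2/3}$ and $n=\lceil T^{5/6}\rceil$, so that $u_0\ge T^{1/6}$. The derivation of (11) used only the covariance of the noise. Hence the right side of (10) has expected squared $W$-norm at most $(1+o(1))K^2/T$.

The true $x_T$ differs from that expression by $-\sum_t\eta_t\Pi_t(e_t+m_t)$, where
$$e_t=\nabla F(w_t)-Hx_t,\qquad m_t=g_t-z_t-\nabla F(w_t).$$
Here $\|e_t\|\le C\|x_t\|^2$, and the $m_t$ are martingale differences with $\|m_t\|\le2L\|x_t\|$.

For small $\eta$, strong convexity and Young's inequality give
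$$\mathbb E\|x-\eta g\|^4\le(1-4\mu\eta)\|x\|^4+C\eta^2\|x\|^2\mathbb E\|g\|^2+C\eta^4\mathbb E\|g\|^4\le(1-2\mu\eta)\|x\|^4+C\eta^3 .$$
It follows that $(\mathbb E\|x_t\|^4)^{1/2}\le C(\bar\eta+e^{-\mu(u_0-u_t)})$. Since $\|\Pi_t\|\le e^{-\mu u_{t+1}}$,
$$\sum_t\eta_t\|\Pi_t\|(\mathbb E\|x_t\|^4)^{1/2}\le C(\bar\eta+u_0e^{-\mu u_0})\le C\bar\eta .$$
This bounds the $L^2$ norm of the sum involving $e_t$ by $C\bar\eta$. By orthogonality, it also bounds the squared $L^2$ norm of the sum involving $m_t$ by $C\bar\eta^2$. As $\bar\eta=o(T^{-1/2})$, we conclude that $\limsup_T TY_T\le K^2$. Theorem 2 is proved. ∎

### C.3 Proof of Corollary 1

(a) We may assume $10\kappa r^{-1/3}<1$. Put $\varepsilon=(4/r)^{1/3}$ and choose $U$ with $k(U)=\varepsilon^2k(0)$. By (1) and $\|\Sigma_u\|\le2L\|\Sigma\|$, we have $D_U\ge\varepsilon^2r/\kappa$. Again by (1),
$$K-K_U\le\int_0^\infty\min\Big\{\sqrt{k(u)},\frac{k(U)}{\sqrt{k(u)}}\Big\}du\le\sqrt{k(U)}\int_0^\infty e^{-\mu|u-U|}du\le2\varepsilon\kappa K .$$
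By (2), the limiting ratio is at least $1-8\kappa/(\varepsilon^2r)-4\varepsilon\kappa\ge1-10\kappa r^{-1/3}$.

(b) A curve is at least as long as its chord, so $C_*\le K^2$. Let $p(u)=1/L+u+\mu u^2$. Integration in the eigenbasis gives $\int_0^\infty kp\le(\frac12+\frac14+\frac14)C_*$. Splitting at $1/L$ and $1/\mu$ gives $\int_0^\infty 1/p\le2+\ln\kappa$. The upper bound follows by Cauchy–Schwarz.

(c) Let $H$ have eigenvalues $2^{-j}$ for $0\le j\le J$, each with multiplicity 16, and let $\Sigma=H^2$. Then $C_*=16(J+1)$, and $D_U\ge16$ for all $U$. On $[2^{j-1},2^j]$ we have $\sqrt k\ge4\cdot2^{-j}/e$, so $K\ge2(J+1)/e$. Letting $U\to\infty$ in (2) gives the lower bound $K^2/2\ge(J+1)C_*/60$. ∎

## D Proof of Theorem 3

In this appendix all constants are absolute. We use two published results about Talagrand's $\gamma_2$ functional, which we denote by $\mathfrak g$.

- Let $\mathcal K$ be a set of matrices that contains $0$ and has Frobenius radius at most $R$. Let $\mathfrak g$ be its functional in the operator norm. For a standard Gaussian vector $\zeta$, integrating the tail bound of [15, Theorem 3.1] gives
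$$\mathbb E\sup_{A\in\mathcal K}\big|\,\|A\zeta\|^2-\|A\|_F^2\big|\le C\mathfrak g(\mathfrak g+R). \tag{16}$$
- For a subset $S$ of Euclidean space, $\mathfrak g(S)\le C\,\mathbb E\sup_{a\in S}a^\top\zeta$. This is the majorizing measure theorem [16]. Passing to a subset or to a 1-Lipschitz image increases $\mathfrak g$ by at most a constant factor.

Put $R^2=\gamma_T(\mathcal A_{sch})$, $s^2=\|\Sigma\|$, $M=I-H/L$ and $\rho=1-1/\kappa$. Every schedule satisfies $Y_{t+1}\ge(1-L\eta_t)^2Y_t+\eta_t^2\operatorname{Tr}\Sigma$. Minimizing over $\eta_t$ gives $1/Y_{t+1}\le1/Y_t+L^2/\operatorname{Tr}\Sigma$. Since $\Lambda\ge1$,
$$R^2\ge\frac{\operatorname{Tr}\Sigma}{2L^2T}=\frac{\|x_0\|^2}{2\Lambda}. \tag{17}$$

**A common form for all schedules.** Write $I-\eta_tH=(1-L\eta_t)I+L\eta_tM$, and introduce independent coins with success probabilities $L\eta_t$. Let $\pi_n$ be the probability of exactly $n$ successes. Let $La_{n,t}$ be the probability that coin $t$ succeeds and exactly $n$ later coins succeed. For fixed $n$ these events are disjoint, so $a_n=(a_{n,t})_{t<T}$ satisfies $\|a_n\|_1\le1/L$.

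With $z_t=\Sigma^{1/2}\zeta_t$, formula (10) becomes
$$x_T=v-A(a)\zeta,\qquad v=\sum_n\pi_nM^nx_0,\qquad A(a)\zeta=\sum_{n,t}a_{n,t}M^n\Sigma^{1/2}\zeta_t .$$
The expected error of the fixed schedule $\eta$ is $Y(\eta)=\|v\|^2+\|A(a)\|_F^2\ge R^2$. We compare $\|x_T\|^2$ with $Y(\eta)$ for all $\eta$ simultaneously.

**The quadratic term.** Let $\mathcal K_0$ consist of all $A(a)$ with $\|a_n\|_1\le1/L$ for $0\le n<T$, allowing signs. The map $a\mapsto A(a)$ is linear, and
$$\|A(a)\|\le s\sum_n\rho^n\|a_n\|\le s\sqrt\kappa\Big(\sum_n\rho^n\|a_n\|^2\Big)^{1/2}.$$
The set of sequences $(\rho^{n/2}a_n)_n$ has Gaussian width at most $(2\kappa/L)\sqrt{2\ln(2T)}$. Hence $\mathcal K=\{A\in\mathcal K_0:\|A\|_F\le R\}$ satisfies, by (17),
$$\mathfrak g/R\le C\sqrt{\kappa^3T\ln(2T)/r}.$$
We may assume that the right side is at most one, since otherwise the theorem is trivial.

Let $\Xi_1$ be the supremum in (16) divided by $R^2$. Then $\mathbb E\Xi_1\le C\sqrt{\kappa^3T\ln(2T)/r}$. A matrix in $\mathcal K_0$ with Frobenius norm above $R$ can be scaled down into $\mathcal K$. So, for every schedule,
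$$\|A(a)\zeta\|^2\ge\|A(a)\|_F^2-\Xi_1Y(\eta). \tag{18}$$

**The cross term.** Let $G$ be the maximum of $|z_t^\top M^jx_0|/(s\|M^jx_0\|)$ over $t<T$ and $j\le2T$ with $M^jx_0\ne0$. Then $\mathbb EG\le C\sqrt{\ln(2T)}$. Since $\sum_n\rho^n/L\le1/\mu$,
$$|v^\top A(a)\zeta|\le\frac{Gs}\mu\sum_n\pi_n\|M^nx_0\| .$$

Let $J=\lceil\log_2\sqrt{2\Lambda}\rceil$, so that $2^{-J}\|x_0\|\le R$. For $1\le j\le J$, group together the indices $n$ with
$$2^{-j}<\|M^nx_0\|/\|x_0\|\le2^{1-j}.$$
For $n\le n'$ we have $(M^nx_0)^\top M^{n'}x_0\ge\|M^{n'}x_0\|^2$. Thus all these inner products are nonnegative, and within a group they are at least half the product of the norms. Cauchy–Schwarz over the groups gives
$$\sum_n\pi_n\|M^nx_0\|\le\sqrt{2J}\,\|v\|+R\le C\sqrt J\,Y(\eta)/R .$$
Therefore $2|v^\top A(a)\zeta|\le\Xi_2Y(\eta)$, where $\Xi_2=CGs\sqrt J/(\mu R)$. By (17), $\mathbb E\Xi_2\le C\kappa\sqrt{JT\ln(2T)/r}$.

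**Conclusion.** Together with (18), this shows that for every realization of the noise and every $\eta\in[0,1/L]^T$,
$$\|x_T\|^2\ge(1-\Xi_1-\Xi_2)_+\,Y(\eta)\ge(1-\Xi_1-\Xi_2)R^2 .$$
The right side does not depend on $\eta$. Taking expectations and using $J\le C(1+\ln\Lambda)$ proves the theorem. ∎

## E Proof of Proposition 1

For a schedule we have $Y_{t+1}=(1-\eta_t)^2Y_t+d\eta_t^2$. The best step gives $1/Y_{t+1}=1/Y_t+1/d$, which proves the formula for $\gamma_T(\mathcal A_{sch})$.

In (a) and (b), first take $T/2$ steps with $\eta_t=1/(t+1)$. This gives $\|x_{T/2}\|^2=2dX/T$, where $dX$ is chi-squared with $d$ degrees of freedom.

(a) Observe $\nabla F(w_{T/2})=x_{T/2}$ and use the best schedule from that point. Then $Y_T=\frac{2d}T\,\mathbb E\frac X{1+X}$. Since $\mathbb EX=1$,
$$\mathbb E\frac X{1+X}=\frac12-\frac14\,\mathbb E\frac{(X-1)^2}{1+X}.$$
We have $\mathbb E(X-1)^2=2/d$ and $\mathbb E(X-1)^3=8/d^2$. By Cauchy–Schwarz,
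$$\mathbb E\frac{(X-1)^2}{1+X}\ge\frac{(\mathbb E(X-1)^2)^2}{\mathbb E[(X-1)^2(1+X)]}=\frac1{d+2},$$
which proves (a).

(b) For $\eta\in[0,1]$ we have
$$\|x-\eta(x+z)\|^2\le\|x\|^2-2\eta\,x^\top z+2\eta^2\|z\|^2.$$
If $\|x\|\le3d$, take $\eta=\|x\|/(3d)$ when $x^\top z>0$, and $\eta=0$ otherwise. This uses only the sign of $x^\top(g-x)$. The expected new error is at most
$$\Big(1-\frac{2}{3d\sqrt{2\pi}}+\frac1{9d}\Big)\|x\|^2\le\Big(1-\frac1{7d}\Big)\|x\|^2 .$$
If $\|x\|>3d$, the step $\eta=1$ gives expected error $d$, which obeys the same bound. Apply this rule for the remaining $T/2$ steps.

(c) A step of size 1 moves the iterate to some $\pm e_i$. A following step of size $1/2$ reaches $w_*$ exactly with probability $1/(2d)$, and otherwise stays in the unit ball. Repeat this pair until $w_*$ is reached, and use zero steps afterwards. ∎
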